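# Fast Matrix Completion with the Optimal Error for Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a symmetric $n\times n$ matrix with $k$ Gaussian factors and an arbitrary spectrum from $d=\Theta(k)$ noisy entries per row, where $\operatorname{polylog} n\le k\le\exp(\log^{1/4}n)$. A single scalar equation assigns a mean squared error to each spectrum, noise level and sample size. We give an algorithm that attains this error, losing an arbitrarily small fraction of the samples, in time $n^{1+o(1)}$ times the logarithm of the dynamic range. We prove that no estimator does asymptotically better, provided that the noise is not negligible compared with the error. This proviso always holds when $d$ exceeds $2k$ by a constant factor.

As a special case, $(1+\eta)nk$ noiseless entries suffice for completion in almost-linear time, with a running time logarithmic in the condition number.

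## 1 Introduction

Matrix Completion asks us to estimate a matrix from a small random sample of its entries. The matrices to which it is applied are seldom exactly of low rank. Their singular values decay, often over many orders of magnitude, and some of them are too small to be learned from the sample at hand.

Hardt and Wootters [HW14] pointed out that such spectra were a problem for every fast algorithm then known. Convex programming coped with them but was slow, while Alternating Minimization needed a number of samples polynomial in the condition number. Their soft deflation algorithm reduced this dependence to a logarithm, at the price of a large power of the rank and a spectral gap assumption. For exactly low-rank matrices, later work has brought the price of speed down to a constant factor [Har26b].

For a decaying spectrum, a constant factor in the sample size matters a great deal. It decides how far down the spectrum an algorithm can see, so it can change the error by an arbitrarily large factor. The question behind [HW14] therefore has a sharp form.

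> **Main Problem:** Given the spectrum, the noise level and the number of samples, what is the smallest possible error? Can an almost-linear time algorithm attain it, however ill-conditioned the matrix is?

We address both questions for matrices with random factors.

### 1.1 Our Results

Let $U\in\mathbb R^{n\times k}$ have independent standard Gaussian entries and rows $u_i$. Let
$$M=U\Sigma U^T,\qquad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_k),\qquad |\sigma_1|\ge\dots\ge|\sigma_k|.$$
The $\sigma_a$ are arbitrary real numbers, unknown to the algorithm. Each pair $i\le j$ belongs to $\Omega$ independently with probability $d/n$. For each pair in $\Omega$ we see $M_{ij}$ plus independent $N(0,s^2)$ noise. Throughout, $\eta\in(0,1/2)$ is fixed, $n$ is large, and for an absolute constant $C_1$,
$$(\log n)^{C_1}\le k\le \exp\big((\log n)^{1/4}\big),\qquad \eta k\le d\le k/\eta. \tag{1}$$

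We begin with exact completion, where $s=0$. The matrix has $nk-\binom k2$ degrees of freedom, and fewer entries do not determine it. We show that $(1+\eta)nk$ entries suffice to reach relative error $\varepsilon$ in time $n^{1+o(1)}\log(1/\varepsilon)$, for every $\Sigma$ and every $\exp(-n^{1/200})\le\varepsilon\le1/2$. Recovering the last singular vector thus costs a logarithm of the condition number in time, and nothing in samples.

**Noisy and undersampled completion.** For $\theta>0$ define
$$\mathcal E(\theta)=\sum_{\sigma_a^2\le\theta}\sigma_a^2+\sum_{\sigma_a^2>\theta}\Big(2\theta-\frac{\theta^2}{\sigma_a^2}\Big),\qquad \theta_*(d)=\inf\{\theta>0: s^2+\mathcal E(\theta)\le d\theta\}. \tag{2}$$
Think of $\theta$ as a water level. A direction below it is lost, and a direction above it costs between $\theta$ and $2\theta$.

Theorem 1 shows that mean squared error essentially $\mathcal E(\theta)$ is attainable in almost-linear time at every level down to $\theta_*((1-\eta)d)$. It assumes no spectral gap, and it allows fewer samples than degrees of freedom. For example, if $s=0$, all $\sigma_a^2=1/k$ and $d=\alpha k$ with $1\le\alpha\le2$, then $\mathcal E(\theta_*)=\alpha(2-\alpha)$.

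Theorem 2 shows that no estimator has error asymptotically below $\mathcal E(\theta_*(d))$, even one that knows $\Sigma$ and has unlimited time. It requires the noise variance to be at least a constant fraction of that error. This is automatic, for all spectra and noise levels, when $d\ge 2k/(1-\eta)$.

There are three limitations. The factors are Gaussian rather than merely incoherent. The $n^{o(1)}$ factor is too large for practical use. And we do not prove optimality of the curve (2) when $d<2k$ and the noise is negligible.

## 2 Preliminaries

We first outline the proof, then discuss earlier work and fix notation.

### 2.1 Technical Overview

**An unbiased least squares step.** We cannot afford to divide the samples among iterations, so nearly all of them are used in every iteration. We obtain independence by passing messages along non-backtracking walks in the sample graph, which is locally a tree.

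Suppose that the neighbors of a vertex carry features that explain $M$ down to level $\theta$. Ridge regression then predicts the row of that vertex with error about $s^2+\mathcal E(\theta)$. Using the leave-one-out predictions as a control variate, we get an unbiased multiplication by $M$ with isotropic noise of variance $(s^2+\mathcal E(\theta))/d$. If this is less than $\theta$, subspace iteration with the noisy multiplication lowers the level.

**Why message passing alone does not work.** A local computation cannot discover a new singular vector, since distant vertices would have to agree on its sign. Moreover, the graph is a tree only to depth about $\log n/\log d$, while a wide spectrum needs many more iterations.

**Finding new directions.** As in soft deflation, we alternate between refining known directions and finding new ones. Imagine running the noisy multiplication starting from the true vectors. The result is correlated with them. We show that it nearly lies in a computable subspace of dimension $n/k^{O(1)}$. Within so small a subspace, one fresh entry per row is enough to locate the signal. No bound on the extreme eigenvalues of a non-backtracking matrix is needed.

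**Restarting without dependence.** After $O(\log^2k)$ steps we stop. Rejection sampling with a few fresh entries turns the current estimate into features whose noise is independent and Gaussian. This raises the level by $k^{O(1)}$, which the next round wins back. The past now affects the features only through two $k\times k$ matrices, and these carry too little information to disturb a typical neighborhood.

### 2.2 Further Discussion of Related Work

The stagewise structure of our algorithm comes from [HW14]. The view of least squares as a noisy power method, and the idea of adding noise to the iterates, come from [JNS13, Har14]. Fast algorithms for incoherent matrices were improved in [JN15, KLL+23, CLY26]. The order-optimal bound $O(\mu nk\log n)$ at coherence $\mu$ is now known for the nuclear norm [Har26a, YCT+26] and for a fast algorithm [Har26b]. These results cover more matrices than ours, but they lose at least constant factors in the sample size.

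Fixed-point equations such as (2) are predicted by the cavity method [KKM+16, SSZ16]. Each term of $\mathcal E$ is the optimal error in a rank-one spiked Wigner model with Gaussian prior [LM19]. Message-passing least squares appears in [Kes12, GM16], and the convergence proof in [GM16] is for rank one. Sharp spectral detection thresholds for sparse completion are proved in [BCN23]. Peled and Peleg [PP24] show that random graphs are rigid down to the counting bound, without giving a recovery algorithm.

We also borrow the Poisson product estimator from exact simulation [BPRF06] and description-length bounds from adaptive data analysis [DFH+15]. The resolvent calculation follows [SB95]. The lower bound is an area argument in the style of [MMU08, DM14].

### 2.3 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\ell=\log n$. In matrix identities, $O(\cdot)$ and $o(\cdot)$ refer to the spectral norm. Constants may depend on $\eta$, but never on $\Sigma$ or $s$. The symbol $\epsilon_n$ denotes a quantity at most $n^{-1/10+o(1)}$.

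The notation $f\lesssim g$ hides an absolute power of $\ell$. For random $f$ it applies to every fixed $L^p$ norm. We take $C_1$ so large that all these powers are below $k^{0.01}$. An event is *overwhelming* if it fails with probability smaller than every power of $1/n$. We use without comment the overwhelming bounds on Gaussian matrices, such as $\|u_i\|\le2\sqrt k$ and $U^TU/n=I+o(1)$. Facts (F1)–(F5) are in Appendix B.

The function $\mathcal E$ is nondecreasing, and $\mathcal E(\theta)/\theta$ is nonincreasing and at most $2k$. We call $\theta$ *admissible* if
$$s^2+\mathcal E(\theta)\le(1-\eta)d\theta .$$
Every level above an admissible level is admissible. Finally, put $E_\theta=\operatorname{diag}(\min\{1,\theta/\sigma_a^2\})$.

## 3 Algorithms and Results

Fix $\delta>0$ sufficiently small in terms of $\eta$, with $1/\delta$ an integer, and let $D=\lfloor(1-4\delta)d\rfloor$. Appendix A extracts from $\Omega$ a random graph $\mathcal G$ with edge probability $(1-\delta)d/n$. Its edges carry observations $y_{ij}$ with noise variance $s_1^2=s^2/(1-\delta)$. Every admissible level satisfies
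$$s_1^2+\mathcal E(\theta)\le(1-0.9\eta)D\theta,\qquad\text{and hence}\qquad \#\{a:\sigma_a^2\ge100\theta\}\le0.51D. \tag{3}$$

We describe the algorithm using two oracles, which Appendix A simulates from the remaining samples. In a round at level $\theta$:

- $\textsf{Entry}(i)$ returns a uniform $j\in[n]$ and $M_{ij}+k\sqrt\theta\,g$.
- $\textsf{Product}(b)$, for $b\in\mathbb R^{n\times k}$ with rows of norm at most $k^3$, returns $Mb/n+k^{20}\sqrt\theta\,W$.

Here and below, $g$ and $W$ denote fresh standard Gaussians.

Partition $[n]$ into $1/\delta$ nearly equal folds. A *track* is a set $H$ that is either empty or the union of two folds. Track $H$ passes messages only inside $\mathcal I=[n]\setminus H$.

> **Algorithm 1: LevelDeflate.** *Input:* the observations, $k,d,s,\eta$, and levels $\theta_{\min}\le\theta_{\max}$.
>
> Set $b_H=0$ for every track. Let $\theta$ start at the least number $\theta_{\min}(1-\delta)^{-j}\ge\theta_{\max}$, $j\in\mathbb N$, and decrease by factors $1-\delta$ to $\theta_{\min}$. At each level, run the following round on every track.
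>
> 1. **Seed.** Set $Z=\textsf{Product}(b_H)$ and normalize it on the right to $X$ with $X^TX=nI$. Set $Z'=\textsf{Product}(X)$ and $M_0=Z'X^T$.
> 2. **Refine** the seeds into features $x$ at level $\theta$.
> 3. **Probe:** compute the matrix $b_H$ for the next round.
> 4. **Repair:** compute a rough estimate $\bar M$ on $H\times H$.
>
> After the last round, call $\textsf{Entry}$ at $\lceil n^{1/4}\rceil$ random rows. Fit the answers by $x_i^T\Gamma x_j$ using least squares, with the features of track $\emptyset$.
>
> *Output:* $\widehat M_{ij}$, defined as $x_i^T\Gamma x_j$ clipped to the interval $\bar M_{ij}\pm k^{12}\sqrt{\theta_{\min}}$.

### 3.1 Overview of Subroutines

**Messages.** Let $h=O(\log^2k)$ bound the number of message-passing steps in a round. Delete from $\mathcal G[\mathcal I]$ all edges on cycles of length at most $2h+1$. The *children* of a directed edge $i\to p$ are the first $D$ neighbors of $i$ other than $p$. Each vertex also has a *root* $i\to\emptyset$, whose children are its first $D$ neighbors. A *message* assigns a vector to every directed edge and root. The *seed* message assigns row $i$ of $Z$ to everything that leaves $i$.

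**Step.** This subroutine uses a level $\vartheta$, a message $x$, and a positive definite matrix $\widehat\Lambda$, which serves as a prior covariance for regression on $x$. It maps a message $b$ to a message $z$.

Draw $\lceil n^{1/4}\rceil$ new random roots, and let $\widehat{\mathbb E}$ denote their average. Normalize $b$ linearly so that $\widehat{\mathbb E}bb^T=I$, and put $\widehat\Gamma=\widehat{\mathbb E}bx^T$. At $i\to p$, with children $j$ sending $x_j$ and $b_j$, compute
$$\hat\beta_j=\arg\min_\beta\sum_{l\ne j}(y_{il}-x_l^T\beta)^2+\beta^T\Psi\beta,\qquad e_j=y_{ij}-x_j^T\hat\beta_j,$$
$$z=\frac1D\sum_j\big(b_je_j+\widehat\Gamma\hat\beta_j\big)+\sqrt{\delta\vartheta}\,g. \tag{4}$$
Here $\Psi=\hat\tau\widehat\Lambda^{-1}$. The number $\hat\tau\in\{\delta D\vartheta,2\delta D\vartheta,\dots,D\vartheta\}$ is chosen once for each pair $(x,\widehat\Lambda)$, to minimize $\sum_je_j^2$ at a random root. Step is unchanged by a linear change of coordinates in $x$, if $\widehat\Lambda$ is transformed accordingly.

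**Refine.** Let $\vartheta_0$ be the least number $\theta(1-\delta)^{-j}\ge k^{50}\theta$. Start with $x$ equal to the seed. In the coordinates of $X$, put
$$\widehat\Lambda=(1+\delta/2)Z'^TZ'/n+\vartheta_0\delta I.$$
Express this matrix in the coordinates of $Z$ and round it to $O(n^{1/100})$ bits per entry. Then, for $\vartheta=\vartheta_0,(1-\delta)\vartheta_0,\dots,\theta/(1-\delta)$:

1. Starting from the seed, apply Step $O(\log k)$ times. Call the result $x'$.
2. Compute $z=\textsf{Step}(x')$. In the coordinates to which this call normalized $x'$, put
$$\widehat\Lambda'=(1+\delta/2)\,\widehat{\mathbb E}\Big[zz^T-D^{-2}\sum\nolimits_je_j^2\,I\Big],$$
using new random roots.
3. Replace $(x,\widehat\Lambda)$ by $(x',\widehat\Lambda')$.

**Probe** and **Repair** are described in Sections 7 and 8, where they are analyzed.

### 3.2 Statement of the main theorems

**Theorem 1.** *Assume (1). Suppose that $\theta_{\min}$ is admissible, $\theta_{\max}\ge4\sigma_1^2$, and $\log(\theta_{\max}/\theta_{\min})\le n^{1/100}$. Then LevelDeflate runs in time $n^{1+o(1)}\log(2\theta_{\max}/\theta_{\min})$, and with probability at least $1-n^{-1/100}$,*
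$$\frac1{n^2}\|\widehat M-M\|_F^2\le\Big(1+\frac1k\Big)\mathcal E(\theta_{\min})+n^{-1/20}\theta_{\min},\qquad\|\widehat M-M\|_\infty\le2k^{12}\sqrt{\theta_{\min}}.$$

If $s=0$ and $d\ge2k/(1-\eta)$, then every level is admissible. This gives the result on exact completion in Section 1.1.

**Theorem 2.** *Assume (1), $s>0$, and $s^2\ge\eta\,d\,\theta_*(d)$. Then every estimator, even one that knows $\Sigma$, satisfies*
$$\frac1{n^2}\,\mathbb E\|\widehat M-M\|_F^2\ \ge\ \mathcal E(\theta_*(d))-o(s^2),$$
*uniformly in $\Sigma$ and $s$.*

**Remark (the bounds match).** Under the hypothesis of Theorem 2, inequality (12) below shows that $(1+\gamma)\theta_*(d)$ is admissible, for any fixed $\gamma>0$, once the parameter $\eta$ in Theorem 1 is small enough. At that level $\mathcal E$ is at most $(1+\gamma)\mathcal E(\theta_*(d))$.

### 3.3 Running Time

We count exact arithmetic operations, square roots and Gaussian draws. A neighborhood of depth $h$ has $\exp(O(\log^3k))=n^{o(1)}$ vertices. A round performs $n^{o(1)}$ operations at each vertex, and $n^{o(1)}$ multiplications by sparse or factored matrices. It therefore takes time $n^{1+o(1)}$.

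There are $O(\log(2\theta_{\max}/\theta_{\min}))$ rounds, and simulating the oracles costs another factor $O(\log n)$. The output has size $nk^{O(1)}$, and each entry can be evaluated in time $k^{O(1)}$.

## 4 Proof of Main Theorem

We first analyze the algorithm with exact oracles. With probability $1-n^{-1+o(1)}$, all degrees are at most $2d$, every vertex has at least $D+3$ neighbors in each set $\mathcal I$, and no vertex lies on two short cycles. The last assertion holds because the expected number of such pairs of cycles is $d^{O(h)}/n$. Every root then carries a complete $D$-ary tree of depth $h$.

We maintain two hypotheses at the start of the round at level $\theta$.

**(H1)** On every track, the rows of $b_H$ have norm at most $k^3$, and $K=U^Tb_H/n$ has norm at most $2$. The rows of $K$ with $\sigma_a^2\ge(1-2\delta)\theta$ have a right inverse of norm at most $k$.

**(H2)** $\|\bar M-M\|_\infty\le2k^{12}\sqrt\theta$.

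Both hold initially, with $b_H=0$ and $\bar M=0$.

**The tree model.** In this model every root has its own tree, with independent latent vectors and noises. The matrix $K$ and the initial $\widehat\Lambda$ are constants, and the seed is $K^T\Sigma u+k^{20}\sqrt\theta g$. After conditioning on the roots sampled so far, a message is a random vector on a fresh tree. We write $u$ for the latent vector at the top of that tree.

We allow a message to be modified outside an overwhelming event, and moments always refer to the modified version. Each step multiplies these exceptional probabilities by $k^{O(1)}$ and adds $e^{-\ell^2}$. The events therefore stay overwhelming through $h$ steps.

A message $x$ is *regular* if every linear image $w$ of $(u,x)$ with $\operatorname{Cov}w\preceq I$ has two properties.

- It is centered, and $\langle w,a\rangle$ is $\ell^{C_0}$-subgaussian for every unit vector $a$.
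- For each fixed $A$ with $\|A\|\le1$, we have $|w^TAw-\mathbb Ew^TAw|\le k^{0.6}$ with overwhelming probability.

The absolute constant $C_0$ is fixed in Section 5. If $(u,x)$ is jointly Gaussian, then $x$ is regular by (F3).

Let $\hat u$ be the best linear predictor of $u$ from $x\in\mathbb R^k$, and write
$$\Sigma\hat u=Bx,\qquad\rho=\Sigma(u-\hat u),\qquad\Lambda=B^TB.$$
We call $(x,\widehat\Lambda)$ a *control at level $\vartheta$* if $x$ is regular and, in coordinates where $\operatorname{Cov}x=I$,
$$\operatorname{Cov}(u-\hat u)\preceq(1+1/k)E_\vartheta,\qquad\Lambda+\tfrac12\delta\vartheta I\preceq\widehat\Lambda\preceq(1+\delta)\Lambda+3\delta\vartheta I. \tag{5}$$

**Lemma 3 (one step).** *In the tree model, let $(x,\widehat\Lambda)$ be a control at an admissible level $\vartheta$. Let $b$ be regular, of dimension at most $k$, with nonsingular covariance. With probability $1-n^{-1/20+o(1)}$ over the sampled roots, the output $z$ of Step is regular, and*
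$$z=\widehat K^T\Sigma u+\xi,\qquad\widehat K=\widehat{\mathbb E}ub^T=\mathbb Eub^T+O(\epsilon_n),$$
$$\mathbb E\xi u^T=O(\epsilon_n\sqrt\vartheta),\qquad\operatorname{Cov}\xi=(\Delta/D+\delta\vartheta)I+o(\vartheta),\qquad\Delta:=\mathbb Ee_j^2\le(1-0.6\eta)D\vartheta .$$
*Moreover, with overwhelming probability, $D^{-1}\sum_je_j^2=\Delta+o(k\vartheta)$ and $\|\widehat\Lambda^{-1/2}\bar\beta\|\le k/2$, where $\bar\beta=D^{-1}\sum_j\hat\beta_j$. The same holds with exact expectations in place of $\widehat{\mathbb E}$.*

**Lemma 4 (refinement).** *Assume (H1). With overwhelming probability, $\|M-M_0\|_\infty\le k^{24}\sqrt\theta$, and the initial pair in Refine is a control at level $\vartheta_0$. In the tree model, Refine then returns a control at level $\theta$ with probability $1-n^{-1/20+o(1)}$.*

The next lemma transfers these conclusions to the graph, although the same latent vectors and edges were used in all earlier rounds.

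**Lemma 5 (transfer).** *Up to total variation distance $n^{-1/4}$, the trees at the roots sampled during a round are independent copies of the tree model, given $K$ and the initial $\widehat\Lambda$.*

*Consequently, let $F$ be a function of one or two trees with $|F|\le n^{o(1)}$, possibly depending on these matrices and on the previously sampled trees. With probability $1-O(n^{-1/4})$, its average over all roots, or all pairs of roots, is within $\epsilon_n$ of its mean in the tree model.*

*Proof.* Round $K$ to $O(n^{1/100})$ bits per entry. Since the seed noise is fresh, this changes the law of the experiment by at most $n^{-2}$. Let $\Xi$ be the pair of rounded matrices, with a special value if either is out of range. Its entropy is at most $n^{1/100+o(1)}$.

Condition on the graph. List the latent vectors, seed noises and edge noises as independent variables $V_1,V_2,\dots$. Let $\mathcal R$ index the variables that occur in the sampled trees. This set is independent of $(\Xi,V)$, and it contains each index with probability at most $\pi=n^{-3/4+o(1)}$. Independence of the $V_i$ and the chain rule give
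$$I(\Xi;V_{\mathcal R}\mid\mathcal R)\le\mathbb E\sum_{i\in\mathcal R}I(\Xi;V_i\mid V_1,\dots,V_{i-1})\le\pi\,n^{1/100+o(1)} .$$
The sampled trees are disjoint with probability $1-n^{-1/2+o(1)}$. Pinsker's inequality proves the first assertion.

For the second, sample $\lceil n^{1/4}\rceil$ further roots or pairs. By Hoeffding's inequality their average is within $\epsilon_n$ of the average over the graph. By the first assertion it is also within $\epsilon_n$ of the mean in the tree model. ∎

This proof does not condition on the success of earlier rounds. In the next two lemmas, accordingly, the stated probability bounds the event that (H1) holds and the conclusion fails.

**Lemma 6 (new directions).** *If (H1) holds, then Probe establishes (H1) at level $(1-\delta)\theta$, except with probability $n^{-1/20+o(1)}$.*

**Lemma 7 (repair).** *If (H1) holds, then Repair gives $|\bar M_{ij}-M_{ij}|\le k^{12}\sqrt\theta$ for all $i,j\in H$, except with probability $n^{-1/20+o(1)}$.*

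### 4.1 Putting it together

Every pair of vertices lies in some track. Lemmas 6 and 7 therefore maintain (H1) and (H2), with failure probability at most $n^{-1/25}$ per round. The entrywise bound in Theorem 1 follows from Lemma 7 and the clipping.

Consider the final control on track $\emptyset$, and put $\theta=\theta_{\min}$ and $E=\operatorname{Cov}(u-\hat u)$. For two independent trees, the best bilinear predictor of $u_i^T\Sigma u_j$ is $\hat u_i^T\Sigma\hat u_j$. Its error $u_i^T\rho_j+\rho_i^T\hat u_j$ has second moment
$$f(E)=2\operatorname{tr}(\Sigma^2E)-\operatorname{tr}(\Sigma E\Sigma E).$$
The gradient of $f$ is $2\Sigma(I-E)\Sigma$, so $f$ is monotone on $0\preceq E\preceq I$. Also $f(\lambda E)\le\lambda f(E)$ for $\lambda\ge1$. By (5),
$$f(E)\le(1+1/k)f(E_\theta)=(1+1/k)\mathcal E(\theta).$$

In coordinates where $\operatorname{Cov}x=I$, the regressors $x_i\otimes x_j$ are isotropic in dimension $k^2$. The residual is uncorrelated with them and has $L^4$ norm $k^{O(1)}\sqrt\theta$. Chebyshev's inequality, applied to the normal equations, shows that the fitted $\Gamma$ is within $\epsilon_n\sqrt\theta$ of the best one, with probability $1-n^{-1/20+o(1)}$.

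Clipping cannot increase an error, and it leaves every error at most $2k^{12}\sqrt\theta$. Apply Lemma 5 to the squared error, divided by $\theta$ and truncated at $4k^{24}$. This gives the Frobenius bound. Appendix A removes the oracles, which completes the proof of Theorem 1. ∎

We record one consequence for Section 9. Normalize the final features on random roots, replace those of norm above $k$ by zero, and stack them into a matrix $X_*$. By (5) and Lemma 5, with probability $1-n^{-\Omega(1)}$ there is a $k\times k$ matrix $A$ with $\|A\|\le2$ such that
$$\tfrac1n\|\text{column }a\text{ of }(U-X_*A)\|^2\le(1+1/k)\min\{1,\theta_{\min}/\sigma_a^2\}+\epsilon_n\quad\text{for all }a. \tag{6}$$

## 5 Proof of Lemma 3

Scale so that $\vartheta=1$, and take $\operatorname{Cov}x=I$. By Chebyshev's inequality, with the stated probability the sampled averages of $bb^T,bx^T,bu^T$ and $b\rho^T$ are within $\epsilon_n$ of their means. To see this, first normalize $b$ by its true covariance. Fix such a sample and, for now, any $\hat\tau$ in the grid.

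Since $BB^T=\Sigma^2-\operatorname{Cov}\rho$, the eigenvalues of $\Lambda$ satisfy
$$(\sigma_a^2-1-1/k)_+\le\lambda_a\le\sigma_a^2. \tag{7}$$
Put $\beta=B^Tu$. The observation on the edge to child $j$ is $x_j^T\beta+r_j$, where $r_j$ is $\rho_j^Tu$ plus the edge noise. By (3) and (5),
$$\tau:=\mathbb Er_j^2=s_1^2+\operatorname{tr}\Sigma^2-\operatorname{tr}\Lambda\le D.$$
Let $\omega$ be the standard Gaussian vector made of $u$ and the $D$ normalized edge noises. It is independent of the children's trees. Define
$$S=\sum_jx_jx_j^T,\quad R=(S+\Psi)^{-1},\quad v=\sum_jx_jr_j-\Psi\beta,\quad w=Rv.$$
A subscript $j$ or $jl$ on $R,v,w$ means that these children are left out, so that $\hat\beta_j=\beta+w_j$. With $q_j=x_j^TR_jx_j$, the Sherman–Morrison formula gives
$$Rx_j=\frac{R_jx_j}{1+q_j},\qquad e_j=r_j-x_j^Tw_j=(1+q_j)(r_j-x_j^Tw),\qquad w=w_j+Rx_je_j. \tag{8}$$
Since $\widehat K^T\Sigma u=\widehat\Gamma\beta+\widehat{\mathbb E}[b\rho^T]u$, equation (4) gives
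$$\xi=\frac1D\sum_j(b_je_j+\widehat\Gamma w_j)-\widehat{\mathbb E}[b\rho^T]u+\sqrt\delta\,g. \tag{9}$$
By (5), $\|\Psi\|=O(k)$ and $\Psi\Lambda\Psi\preceq\hat\tau\Psi$. Hence $\|\Psi B^T\|=O(k)$, however large $\sigma_1$ is.

**Norm bounds.** Let $\mathbf X,\mathbf b,\mathbf P,\mathbf U$ have rows $x_j,b_j,\rho_j,u_j$. By regularity all rows have squared norm $O(k)$ with overwhelming probability. By (F2) the four matrices then have norm $O(\ell\sqrt k)$.

We claim that all of $\|R\|,\|R_j\|,\|R_{jl}\|$ are $O(\ell^8/k)$ with overwhelming probability. Let $\mathcal V$ be the span of the eigenvectors of $\Lambda$ with eigenvalue above $\ell^4$. By (3) and (7), $\dim\mathcal V\le0.51D$. For $y\in\mathcal V$ put $a=B\Lambda^{+}y$. Then
$$\mathbf Xy=\mathbf U\Sigma a-\mathbf Pa,\qquad\|\Sigma a\|\ge\|y\|,\qquad\|a\|\le\ell^{-2}\|y\|.$$
The vectors $\Sigma a$ fill a fixed subspace of dimension at most $0.51D$. So (F1) gives $\|\mathbf Xy\|\ge0.1\sqrt D\|y\|$ on $\mathcal V$, even after any two rows are removed.

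Now let $y$ be any unit vector. If it is within $\ell^{-2}$ of $\mathcal V$, then $\|\mathbf Xy\|\ge0.05\sqrt D$. Otherwise $y^T\Psi y\ge\delta D\,y^T(2\Lambda+I)^{-1}y=\Omega(k\ell^{-8})$. This proves the claim. Let $\mathcal A$ be the event, depending only on the children, that all these bounds hold.

**Regularity.** By (8) and (9), the vectors $\xi$ and $(e_j)_j/\sqrt D$ are linear in $(\omega,g)$. Their coefficient matrices are bounded sums of products of fixed bounded matrices and
$$\mathbf X/\sqrt k,\quad\mathbf b/\sqrt k,\quad[\mathbf P,\ s_1I]/\sqrt k,\quad kR,\quad\operatorname{diag}(1+q_j).$$
On $\mathcal A$ each factor has norm $\lesssim1$, with an exponent that does not involve $C_0$. Off $\mathcal A$ we modify $\xi$ to $\sqrt\delta g$ and the $e_j$ to zero. Then $(u,\xi)$ is centered and subgaussian, with a constant that is an absolute power of $\ell$. We take $C_0$ larger than that exponent. Similarly, $\widehat\Lambda^{-1/2}\bar\beta$ has a coefficient matrix of norm $\lesssim1$ on $\mathcal A$, which gives the stated bound on it.

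Consider two configurations in $\mathcal A$ that differ in $m$ children. The first four factors change by matrices of rank $O(m)$. So does $\mathbf XR\mathbf X^T$, whose diagonal entries are $1-(1+q_j)^{-1}$. The $\ell_1$ norm of a diagonal is at most the nuclear norm. Hence all five factors, and therefore the coefficient matrices, change by $\lesssim m$ in nuclear norm.

Take a quadratic form of norm $O(1)$ in $(u,\xi,(e_j)_j/\sqrt D)$. Given the children, (F3) puts it within $k^{0.55}$ of its conditional mean. That mean is Lipschitz on $\mathcal A$ with constant $\lesssim1$, so (F4) puts it within $k^{0.55}$ of its expectation. This proves the assertion about $\sum_je_j^2$. It also proves regularity, because the covariance calculation below gives $\operatorname{Cov}(u,\xi)\succeq(\delta/2)I$. In the same way, $\operatorname{tr}R$ is within $k^{-0.4}$ of a number $0\le q\lesssim1$.

In the expectations that follow, replace any resolvent by zero when it exceeds its norm bound. This changes nothing on $\mathcal A$, and it keeps $R_j$ and $R_{jl}$ independent of the omitted children. All error terms then have moments $k^{O(1)}$, so exceptional events contribute less than any power of $1/n$.

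**The prediction error.** By regularity, $|q_j-q|\lesssim k^{-0.4}$. Put $Q=(\Psi+\frac D{1+q}I)^{-1}$. By (8) and regularity, $x_j^TQRx_j$ equals $\operatorname{tr}(QR)/(1+q)$ up to an error $\lesssim k^{-1.4}$. Therefore
$$\operatorname{tr}Q=\sum_jx_j^TQRx_j+\operatorname{tr}(QR\Psi)=\operatorname{tr}R+o(1)=q+o(1). \tag{10}$$

Next, expand
$$\|w\|^2=\sum_jr_j^2\,x_j^TR^2x_j+\beta^T\Psi R^2\Psi\beta+\sum_jr_j\,x_j^TR^2(v_j-\Psi\beta),$$
and note that
$$R^2x_j=\frac{R_j^2x_j}{1+q_j}-\frac{(x_j^TR_j^2x_j)\,R_jx_j}{(1+q_j)^2}.$$
In the last sum, replace $q_j$ by $\operatorname{tr}R_j$ and $x_j^TR_j^2x_j$ by $\operatorname{tr}R_j^2$. Since $|r_j|\lesssim\sqrt k$ and $\|v_j-\Psi\beta\|\lesssim k^{3/2}$, each term changes by $\lesssim k^{-0.4}$. After the replacement each term has mean zero, because $\mathbb E[r_jx_j\mid u]=0$. The last sum thus has mean $o(k)$.

Choose the grid value with $\tau\le\hat\tau\le\tau+\delta D$. We have $\mathbb E_\omega r_j^2=s_1^2+\|\rho_j\|^2=\tau+O(k^{0.6})$. So the first two terms have mean at most $\hat\tau\,\mathbb E\operatorname{tr}(R(S+\Psi)R)+o(k)=\hat\tau q+o(k)$. Since $\|w-w_j\|\lesssim1$,
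$$\Delta=\tau+\mathbb E\|w_j\|^2+o(1)\le D\varphi+o(k),\qquad\text{where }\varphi:=\hat\tau(1+q)/D.$$

Equation (10) says that $D\varphi=N(\varphi)+o(k)$, where $N(\varphi)=\hat\tau+\operatorname{tr}(\widehat\Lambda^{-1}+\varphi^{-1}I)^{-1}$. The function $\lambda^2/(1+\lambda)$ is increasing and $1$-Lipschitz. So (5), (7) and (3) give
$$N(1)\le s_1^2+\sum_a\Big(\sigma_a^2-\frac{\lambda_a^2}{1+\lambda_a}\Big)+\delta D+4\delta k\le s_1^2+\mathcal E(1)+1+\delta D+4\delta k\le(1-0.8\eta)D.$$
As $N(\varphi)/\varphi$ is decreasing, this forces $\varphi<1$. As $N$ is increasing, $D\varphi\le(1-0.7\eta)D$. Finally, $\sum_je_j^2$ concentrates at every grid value. So the value selected by the algorithm has $\Delta\le(1-0.6\eta)D$.

**The covariance.** Fix a unit vector $a$, and put $\alpha_j=a^Tb_j$ and $\gamma=\mathbb E\alpha_jx_j$. Up to $O(\epsilon_n)$ in $L^2$, equation (9) gives
$$a^T\xi=\frac1D\sum_j\zeta_j+\sqrt\delta\,a^Tg,\qquad\zeta_j=\alpha_je_j+\gamma^Tw_j-\mathbb E[\alpha_j\rho_j]^Tu.$$
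Each $\zeta_j$ has mean zero given $u$, the other children and their edge noises. This proves the bound on $\mathbb E\xi u^T$.

The last two terms of $\zeta_j$ are $\lesssim1$. Given the other children, $\mathbb E_\omega e_j^2-s_1^2$ is a quadratic form of norm $\lesssim1$ in $(\rho_j,x_j)$. It therefore deviates by $\lesssim k^{0.6}$ from a quantity independent of child $j$. Hence $\mathbb E\zeta_j^2=\Delta\,\mathbb E\alpha_j^2+o(k)$.

For $j\ne l$, let $\zeta_j'$ and $\zeta_l'$ be defined with $w_{jl}$ in place of $w_j$ and $w_l$. They have the same conditional mean-zero property, so
$$\mathbb E\zeta_j\zeta_l=\mathbb E(\zeta_j-\zeta_j')(\zeta_l-\zeta_l').$$
By (8), $\zeta_j-\zeta_j'=c_{jl}e_l'$, where
$$e_l'=r_l-x_l^Tw_{jl},\qquad c_{jl}=\frac{(\gamma-\alpha_jx_j)^TR_{jl}x_l}{1+x_l^TR_{jl}x_l}.$$
The coefficient $c_{jl}$ does not involve $\omega$, and $|c_{jl}|\lesssim k^{-1/2}$ because $x_l$ is subgaussian. Also $\mathbb E_\omega e_j'e_l'$ is a bilinear form of norm $\lesssim1$ in the independent vectors $(\rho_j,x_j)$ and $(\rho_l,x_l)$, so it is $\lesssim\sqrt k$. Hölder's inequality gives $|\mathbb E\zeta_j\zeta_l|\lesssim k^{-1/2}$. Thus $\operatorname{Var}(a^T\xi)=\Delta/D+\delta+o(1)$, uniformly in $a$. ∎

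## 6 Proof of Lemma 4

Given $r$, split the latent coordinates into the first $r$ ("top") and the rest ("low"). A *witness* in a message is a linear image of it of the form
$$t=u_{\rm top}+Lu_{\rm low}+w,\qquad\mathbb Ewu^T=0.$$
We write $C=\operatorname{Cov}t=I+LL^T+\operatorname{Cov}w$.

**Claim 8.** *In the setting of Lemma 3, suppose that the top coordinates have $\sigma_a^2\ge\vartheta/2$ and the low ones have $\sigma_a^2\le\vartheta$. Let $t=Ab$ be a witness with $\|C\|\le n^{o(1)}$. Then $z$ has a witness $t'=GAz$, where $G=\Sigma_{\rm top}^{-1}(I+O(\epsilon_n))$ and*
$$\Sigma_{\rm top}L'=L\Sigma_{\rm low}+O(\epsilon_n\sqrt\vartheta),\qquad\Sigma_{\rm top}\operatorname{Cov}(w')\Sigma_{\rm top}\preceq(1-\eta/2)\vartheta\,(C+\epsilon_nI).$$

*Proof.* We have $AA^T=C+O(\epsilon_n)$. Lemma 3 gives
$$\mathbb E[Azu^T]=\big[(I+F)\Sigma_{\rm top},\ \ L\Sigma_{\rm low}+O(\epsilon_n\sqrt\vartheta)\big],\qquad F=O(\epsilon_n).$$
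Take $G=\Sigma_{\rm top}^{-1}(I+F)^{-1}$. Then $w'$ is the part of $GA\xi$ that is uncorrelated with $u$, and $\operatorname{Cov}\xi\preceq(1-\eta/2)\vartheta I$. ∎

**The seed.** Let the top coordinates be those covered by (H1). Applying the right inverse from (H1) to the seed gives a witness with
$$\operatorname{Cov}\big(\Sigma_{\rm top}(t-u_{\rm top})\big)\preceq\tfrac12k^{43}\theta I. \tag{11}$$
So $\|\operatorname{Cov}\rho\|\le k^{43}\theta$ for the seed. Predict $u_a$ by $t_a$ when $\sigma_a^2\ge\vartheta_0$, and by zero otherwise. This proves the first inequality in (5) at level $\vartheta_0$.

The seed and its residual $\rho$ are linear functions of the rows of the Gaussian matrix $[U,W]$. The following bounds therefore hold for every $K$ at once. The rows of $X$ have norm at most $k$, and in the coordinates of $X$ the seed has covariance $I+o(1)$. Also $U\Sigma=XB^T+\mathbf P$, where $\|\mathbf P\|\le2k^{21.5}\sqrt{n\theta}$ and the rows of $\mathbf P$ have norm $O(k^{22}\sqrt\theta)$. Thus
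$$M=UBX^T+U\mathbf P^T,\qquad Z'=UB+U\mathbf P^TX/n+k^{20}\sqrt\theta\,W'.$$
These identities give $\|M-Z'X^T\|_\infty\le k^{24}\sqrt\theta$. They also put $Z'^TZ'/n$ between $(1-o(1))\Lambda-o(\vartheta_0)I$ and $(1+o(1))\Lambda+o(\vartheta_0)I$. So the second part of (5) holds with room to spare. In the coordinates of $Z$ the eigenvalues of $\widehat\Lambda$ lie between $\exp(\pm O(n^{1/100}))$, so rounding preserves it.

**Lowering the level.** Suppose that we have a control at level $\vartheta$. Put $\phi=(1-2\delta)\vartheta$, and let the top coordinates be those with $\sigma_a^2\ge\phi$. By (11), the seed has a witness with $\|C\|\le k^{O(1)}$. Claim 8 gives
$$\|L'\|\le\|L\|+\epsilon_n,\qquad\|C'\|\le1+\|L'\|^2+\|C\|+\epsilon_n,$$
so the claim applies throughout the $O(\log k)$ steps.

Restrict to $J=\{a:\sigma_a^2\ge(1+\delta)\phi\}$, and let $C_*=(I-\phi\Sigma_J^{-2})^{-1}$. Since $C_*=I+\phi\Sigma_J^{-1}C_*\Sigma_J^{-1}$, the claim gives
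$$\|L_J'\|\le(1+\delta)^{-1/2}\|L_J\|+\epsilon_n,\qquad C_J'-C_*\preceq\phi\Sigma_J^{-1}(C_J-C_*)\Sigma_J^{-1}+(\|L'_J\|^2+\epsilon_n)I.$$
Both recursions contract. After $O(\log k)$ steps, $\|L_J\|\le k^{-3}$ and $C_J\preceq C_*+k^{-3}I$.

Take one more step, and put $\chi=\Sigma_J(t_J'-u_J)/\sqrt\phi$. Then $\operatorname{Cov}\chi\preceq C_*+O(k^{-3})I$ and $\mathbb E\chi u^T=O(k^{-3})$. Predict $u_J$ by $C_*^{-1}t_J'$, and the other coordinates by zero. On $J$ the rescaled error is
$$\Sigma_J(u_J-C_*^{-1}t_J')/\sqrt\phi=\sqrt\phi\,\Sigma_J^{-1}u_J-C_*^{-1}\chi.$$
Its covariance is at most $(1+O(k^{-3}))I$, because $\phi\Sigma_J^{-2}+C_*^{-1}=I$. Its covariance with the other coordinates of $u$ is $O(k^{-3})$. This proves the first inequality in (5) at level $(1-\delta)\vartheta\ge(1+\delta)\phi$.

It remains to check $\widehat\Lambda'$. In the last call to Step, the same roots normalize $x'$ and define $\widehat K$. Therefore
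$$\widehat K^T\Sigma=\widehat{\mathbb E}[x'(B'x'+\rho')^T]=B'^T+O(\epsilon_n\sqrt\vartheta).$$
By Lemma 3, $\operatorname{Cov}z$ is within a factor $1\pm o(1)$ of $\Lambda'+(\Delta/D+\delta\vartheta)I$. The new roots estimate $\operatorname{Cov}z$ within a factor $1\pm\epsilon_n$, and $\Delta/D$ within $o(\vartheta)$. This gives the second part of (5). Induction on the level finishes the proof. ∎

## 7 Proof of Lemma 6

**The subroutine Probe.** Compute the residuals $e_j$ and the vectors $\bar\beta$ for the control at level $\theta$. Put $\bar\sigma^2=(1-\eta/3)\theta$, and define a linear operator on messages by
$$(\mathsf St)_{i\to p}=\frac1{D\bar\sigma}\sum_je_j\,t_{j\to i}.$$
Set a row of $\mathsf S$ to zero if $\sum_je_j^2>(1-\eta/2)D^2\theta$. Let $m$ be a sufficiently large multiple of $\log k$. For $l\le m$, let $f^{(l)}$ be the message $(\widehat\Lambda^{-1/2}\bar\beta,g^{(l)})$, set to zero wherever its norm exceeds $k$.

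Let $Y_0$ be the $\mathcal I\times\mathcal I$ matrix that copies a vector from the vertices to their outgoing edges, applies $\mathsf S^m$, and reads the result at the roots. Let $\Phi=[\mathsf S^{m-1}f^{(1)},\dots,f^{(m)}]$, also read at the roots. Put
$$Y=[Y_0,\ k\Phi/\sqrt n],\qquad P_1=I-(I-YY^T/p)^p,$$
where the integer $p=k^{O(m)}=n^{o(1)}$ is an upper bound on $\|Y\|^2$. Obtain $P$ from $P_1$ by zeroing the rows and columns whose diagonal entry exceeds $k^{-60}$. Extend $P$ by zero on $H$.

Now call $\textsf{Entry}(i)$ once for each $i$, obtaining $(j_i,y_i)$. With $\mathbf 1_i$ the standard basis vectors, put
$$\widetilde M=M_0+n\sum_i\big(y_i-(M_0)_{ij_i}\big)\mathbf 1_i\mathbf 1_{j_i}^T .$$
Apply (F5) to $P\widetilde MP$ to get an orthonormal $V\in\mathbb R^{n\times k}$. Return $\sqrt n\,PV$, with all rows of norm above $k^3$ set to zero.

**The operator $P_1$ has small trace.** Each row of $\mathsf S$ has squared norm at most $(1-\eta/2)/(1-\eta/3)<1$, and the leaves of a tree are distinct vertices. So $\|Y_0\|_F^2\le nk^{-120}$. A singular value $y$ of $Y$ contributes at most $\min\{1,y^2\}$ to $\operatorname{tr}P_1$, and $\Phi$ has $2km$ columns. By interlacing, $\operatorname{tr}P_1\le2nk^{-120}$. At most $2nk^{-60}$ coordinates are therefore removed. Also $\|(I-P_1)Y\|\le\max_y ye^{-y^2}\le1$.

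**It nearly preserves a witness.** Let the top coordinates be those with $\sigma_a^2\ge(1-\eta/4)\theta$. For the analysis only, start from $t^{(0)}=u_{\rm top}$ in the tree model. Apply Step $m$ times, with exact expectations and the noises $g^{(l)}$, and follow the witness of Claim 8. Throughout, $L=O(\epsilon_n)$ and $\|C\|=O(1)$, because $1-\eta/2<1-\eta/4$. With overwhelming probability nothing is set to zero, and (4) reads
$$t^{(l)}=\bar\sigma G_l\,\mathsf St^{(l-1)}+F_lf^{(l)},\qquad\|\bar\sigma G_l\|\le1-\Omega(1).$$

We claim that $\|F_l\|=O(1)$. Its first block is $GA\Gamma\widehat\Lambda^{1/2}$ with $\Gamma=\mathbb Ebx^T$, and its second block is clearly bounded. The matrix $\mathbb Et^{(l)}u^T=GA(\Gamma B^T+O(\sqrt\theta))$ is bounded, and $\|GA\|=O(\theta^{-1/2})$. So $\|GA\Gamma\Lambda^{1/2}\|=O(1)$. The claim follows from $\widehat\Lambda\preceq2\Lambda+\theta I$.

Run the same linear recursion on the graph, and let $T$ collect the values of $t^{(m)}$ at the roots. Unrolling it gives $T=YN$ for a matrix $N$ with $\|N\|=o(\sqrt n)$. Hence $\|T-P_1T\|=o(\sqrt n)$.

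All rows of $T$ have norm $n^{o(1)}$. By Lemma 5, all but $\epsilon_nn$ of them have norm at most $k$, and
$$\|T\|=O(\sqrt n),\qquad U^TT/|\mathcal I|=\begin{bmatrix}I\\0\end{bmatrix}+o(1).$$
The removed coordinates thus carry Frobenius norm $o(\sqrt n)$, and $\|T-PT\|=o(\sqrt n)$.

**The fresh entries locate the witness.** Given everything before the calls to $\textsf{Entry}$, the matrix $\widetilde M$ is unbiased for $M$. We may truncate its Gaussian noise symmetrically at $\ell$ standard deviations. By Lemma 4, each residual is then $O(k^{24}\sqrt\theta)$. Since $\|P\mathbf 1_j\|^2\le k^{-60}$, the summands of $P(\widetilde M-M)P$ have norm $O(nk^{-36}\sqrt\theta)$, and their variance parameter is $O(n^2k^{-12}\theta)$. By (F2), $\|P(\widetilde M-M)P\|=o(n\sqrt\theta)$. As $M$ has rank at most $k$, (F5) gives
$$\|PMP(I-VV^T)\|=o(n\sqrt\theta).$$

Put $Q=U^TP(I-VV^T)T/|\mathcal I|$, so that $\|Q\|=O(1)$. Multiplying the last bound by $T^T$ and $T$ gives $(U^TPT/|\mathcal I|)^T\Sigma Q=o(\sqrt\theta)$. Because $\|\Sigma_{\rm low}\|\le\sqrt\theta$, this says that $(I+o(1))\Sigma_{\rm top}Q_{\rm top}=o(\sqrt\theta)$. Therefore $Q_{\rm top}=o(1)$, and
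$$\big(U_{\rm top}^TPV/\sqrt n\big)\big(\sqrt n\,V^TT/|\mathcal I|\big)=I+o(1).$$
The first factor consists of the top rows of the new $K$, and the second has norm $O(1)$. Removing the rows of norm above $k^3$ changes $K$ by at most $2\sqrt k\cdot k/k^3=o(1)$. Also $\|K\|\le2$. Since $(1-2\delta)(1-\delta)\ge1-\eta/4$, hypothesis (H1) holds at the next level. ∎

## 8 Proof of Lemma 7

Let $\lambda\ge\sqrt\theta$. Call vectors $(z_j)_{j\in\mathcal I}$ a *$\lambda$-sketch with exceptional set $\mathcal B$* if there are matrices $K,A$ of norm at most $k$ such that
$$\|\Sigma-\Sigma KA\|\le\lambda,\qquad\|z_j-K^T\Sigma u_j\|\le\lambda\quad\text{for }j\notin\mathcal B.$$
To *fit* a vertex $i$, minimize
$$\sum_{j\in N}(y_{ij}-z_j^T\gamma)^2+\lambda^2\|\gamma\|^2$$
over $\gamma$ and over all sets $N$ consisting of $D-30$ of its first $D$ neighbors in $\mathcal I$. This takes time $k^{O(1)}$.

**Claim 9.** *With overwhelming probability, every vertex $i$ with at most $30$ neighbors in $\mathcal B$ has $\|\gamma_i\|\le k^3$ and $\|\Sigma u_i-\Sigma K\gamma_i\|\le k^4\lambda$.*

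*Proof.* Taking $\gamma=Au_i$ and $N$ disjoint from $\mathcal B$ gives objective value $O(k^4\lambda^2)$. So the minimizer has $\|\gamma_i\|=O(k^2)$. Put $v=\Sigma(u_i-K\gamma_i)$. On the set $N\setminus\mathcal B$, which has at least $D-60$ elements, we get $\|U_{N\setminus\mathcal B}\,v\|=O(k^{2.5}\lambda)$.

The coordinates of $v$ with $\sigma_a^2<100\theta$ have norm $O(k^3\lambda)$. By (3), there are at most $0.51D$ others. On those, $U_{N\setminus\mathcal B}$ has least singular value at least $0.1\sqrt D$, by (F1) and a union bound over all vertices and all ways of removing up to $60$ neighbors. Since $\|U_{N\setminus\mathcal B}\|=O(\sqrt k)$, we obtain $\|v\|=O(k^3\lambda)$. ∎

**The subroutine Repair.** Let $z$ be the final message of Refine, before normalization. Fit every vertex to $z$ with $\lambda=k\sqrt\theta$. Choose a set $J$ of $2k$ random vertices of $\mathcal I$, and put $z_i'=(z_j^T\gamma_i)_{j\in J}$. Fit the vertices of $H$ to $z'$ with parameter $k^6\lambda$, obtaining $\gamma_i'$. Return $\bar M_{ii'}=z_i'^T\gamma_{i'}'$ for $i,i'\in H$.

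By Lemma 3, $z=\widehat K^T\Sigma u+\xi$ with $\operatorname{Cov}(u,\xi/\sqrt\theta)\succeq(\delta/2)I$. Its residual $\rho=(\Sigma-B\widehat K^T\Sigma)u-B\xi$ has covariance at most $2\theta I$. It follows that $\|B\|=O(1)$ and $\|\Sigma-\Sigma\widehat KB^T\|=O(\sqrt\theta)$. By Lemma 5, $z$ is a $\lambda$-sketch with $|\mathcal B|\le\epsilon_nn$. The set $\mathcal B'$ of neighbors of $\mathcal B$ in $\mathcal I$ also has size at most $\epsilon_nn$.

With exact oracles, neither this round nor any earlier round of track $H$ uses an edge between $H$ and $\mathcal I$ outside Repair. The results of Repair are not fed back to the track. So these edges are independent of $\mathcal B\cup\mathcal B'$. A vertex of $H$ has more than $30$ neighbors in that set with probability at most $(d\epsilon_n)^{31}\le n^{-3}$. Also, $J$ avoids $\mathcal B$ with probability $1-\epsilon_n$.

On these events, Claim 9 gives $\|z_i'-U_J\Sigma u_i\|\le k^6\lambda$ for all $i\in H$ and all $i\in\mathcal I\setminus\mathcal B'$. Thus $z'$ is a $k^6\lambda$-sketch, with $K=U_J^T$ and $A$ its pseudoinverse. A second application of the claim gives $|z_i'^T\gamma'_{i'}-M_{ii'}|\le k^{11}\lambda=k^{12}\sqrt\theta$. ∎

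## 9 Proof of Theorem 2

Scale so that $s=1$. Reveal the pairs in a uniformly random order, and let $Y_m$ be the first $m$ observations. All information quantities are conditioned on the order. Let $Z$ be any side information that is independent of the order and the noise. By exchangeability, the increments $I(U;y_{m+1}\mid Y_m,Z)$ are nonincreasing in $m$. By the maximum entropy property of the Gaussian, each is at most $\frac12\log(1+\text{mse})$, where mse is the mean squared error of any predictor of the next entry of $M$.

Put $v(d)=d\theta_*(d)=1+\mathcal E(\theta_*(d))$. Since $\mathcal E(\theta)/\theta$ is nonincreasing, for $\lambda\ge1$ we have
$$\frac{1+\mathcal E(\lambda\theta_*)}{\lambda\theta_*}\le d\Big(1-\frac{1-1/\lambda}{v(d)}\Big), \tag{12}$$
and the inequality is reversed for $\lambda\le1$. So, as long as $v$ is bounded, a small change in $\mathcal E$ or a small relative change in $d$ causes only a small relative change in $\theta_*$ and $v$.

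**Bounded spectra.** Suppose first that $k\sigma_1^2=O(1)$. We claim that, for $m=O(nk)$,
$$I(U;Y_m)=\frac n4F(2m/n)+o(nk),\qquad F(d):=\int_0^d\log v. \tag{13}$$
With $\theta=\theta_*(d)$ and $v=d\theta$, we have
$$F(d)=d\Big(\log v-1+\frac1v\Big)+\sum_a\Big(2\log_+\frac{\sigma_a^2}\theta+\min\Big\{\frac{\sigma_a^2}\theta,\frac\theta{\sigma_a^2}\Big\}\Big). \tag{14}$$
Indeed, the right side vanishes as $d\to0$. Its partial derivative in $d$ is $\log v$, and its partial derivative in $\theta$ is $(d\theta-1-\mathcal E(\theta))/\theta^2=0$.

Apply Theorem 1 with an arbitrarily small parameter, and clip its output at $\pm k^2$ to control the failure event. Together with (12), this bounds the increment at $m$ by $\frac12\log v(2m/n)+o(1)$ whenever $m=\Theta(nk)$. Earlier increments are $O(1)$. Summing gives the upper bound in (13). It also shows that the deficit $\frac n4F(2m/n)-I(U;Y_m)$ is nondecreasing up to $o(nk)$. So it suffices to make the deficit small at one large value of $m$.

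Round the matrix $A$ in (6) to $O(k^2\log n)$ bits, taking $A=0$ on the failure event. The Gaussian rate-distortion bound gives
$$I(U;Y_m)\ge\frac n2\sum_a\log_+\frac{\sigma_a^2}{\theta_*(2m/n)}-o(nk).$$
Compare this with (14) at $d=4^jk$, for $j_0\le j\le2j_0$. The first term of (14) is $O(k^2/d)$. Moreover $\theta_*(d)\in[1/d,2/d]$, so for each $a$ the minima in (14) sum over $j$ to an absolute constant. For some $j$ the deficit is therefore $O(nk/j_0)+o(nk)$. Since $j_0$ is arbitrary, (13) follows.

**General spectra.** By hypothesis $v(d)\le1/\eta$, so $k\theta_*(d)=O(1)$. Choose constants $1\ll\Theta\ll\Theta'$, and call $a$ *large* if $k\sigma_a^2>\Theta'$. The *capped* model reduces each large $|\sigma_a|$ to $\sqrt{\Theta'/k}$. This changes $\mathcal E(\theta)$ by at most $(k\theta)^2/\Theta'$, so it changes $v(d)$ by an amount that vanishes as $\Theta'\to\infty$.

In either model, write each large coordinate as
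$$u_{ia}=\alpha_az_{ia}+\sqrt{1-\alpha_a^2}\,w_{ia},\qquad\alpha_a^2=1-\frac\Theta{k\sigma_a^2},$$
with the same independent standard Gaussians $z,w$ in both models. Reveal $Z=(z_{ia})$. After the known term is subtracted, coordinate $a$ contributes
$$\operatorname{sign}(\sigma_a)\,\alpha_a\sqrt{\Theta/k}\,(z_{ia}w_{ja}+w_{ia}z_{ja})+\frac\Theta{k\sigma_a}w_{ia}w_{ja}$$
to entry $(i,j)$. The remaining signal vectors $S,S'\in\mathbb R^m$ of the two models thus satisfy $\mathbb E\|S-S'\|^2=O(m\Theta^2/\Theta')$.

Split the noise $N$ into independent parts of variances $1-\kappa$ and $\kappa$, and add them to $S'$ and $S-S'$ respectively. Data processing gives
$$I(S;S+N\mid Z)\le I(S';S'+N\mid Z)+\frac m2\log\frac1{1-\kappa}+\frac{\mathbb E\|S-S'\|^2}{2\kappa},$$
and the same holds with the models exchanged. So the values of $I(U;Y_m\mid Z)/m$ in the two models differ by an amount that vanishes as $\Theta'\to\infty$.

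Let $m_1=(1+o(1))nd/2$ exceed $|\Omega|$ with probability $1-o(1)$, and let $m_2=\lceil(1+\gamma)m_1\rceil$ for a small constant $\gamma$. In the capped model the chain rule gives
$$I(U;Y_{m_2}\mid Z)-I(U;Y_{m_1}\mid Z)\ge I(U;Y_{m_2})-I(U;Y_{m_1})-I(U;Z\mid Y_{m_1}).$$
There, $Z$ observes each large coordinate through noise of variance $\Theta/\Theta'$. By (6), $Y_{m_1}$ and $O(k^2\log n)$ further bits predict that coordinate with squared error $O(1/\Theta')$. Hence $I(U;Z\mid Y_{m_1})=O(nk/\Theta)+o(nk)$.

Now use (13), and choose first $\gamma$ small, then $\Theta$ large, then $\Theta'$ large. In the original model, the average increment between $m_1$ and $m_2$ given $Z$ is at least $\frac12\log v(d)$, less an arbitrarily small constant. By monotonicity, so is the increment at $m_1$. Every predictor of a random unobserved entry therefore has mean squared error at least $v(d)-1-o(1)=\mathcal E(\theta_*(d))-o(1)$. All but an $o(1)$ fraction of the entries are unobserved. ∎

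## Appendix A: Dividing up $\Omega$ and simulating the oracles

**The graph and the reserve.** Consider the graph $\mathcal G$ together with independent Poisson counts of mean $\delta d/(2n)$, one for each ordered pair. An unordered pair is needed by one of these with probability at most $d/n$, independently of the other pairs. So they can be generated by thinning $\Omega$ and sampling from the conditional law, as in [HW14, Appendix A]. With probability $1-n^{-1+o(1)}$, every row has total count at least $\sqrt k$, and no unordered pair has total count above two.

An observation with noise variance $s^2$ can be split into three with independent noises of variances $s^2/(1-\delta)$, $2s^2/\delta$ and $2s^2/\delta$. Indeed, their precision-weighted mean is a sufficient statistic with variance $s^2$. We thus obtain $\mathcal G$ and an independent *reserve* of $\lfloor\sqrt k\rfloor$ independent uniform entries in each row. At an admissible level $2s^2/\delta\le k^2\theta$. So adding noise to a reserve entry answers a call to $\textsf{Entry}$ exactly.

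**Product from Entry.** Assume (H2), and put $\lambda=k^{20}\sqrt\theta$. We can compute $\bar Mb/n$, so for each row $i$ it suffices to sample from $N(\mu_i,I)$, where
$$\mu_i=\frac1{n\lambda}\sum_j(M-\bar M)_{ij}b_j.$$
An answer $(j,y)$ to $\textsf{Entry}(i)$ gives a vector $v=(y-\bar M_{ij})b_j/\lambda$ with mean $\mu_i$. With overwhelming probability $\|v\|\le3k^{-5}$.

Propose $g\sim N(0,I_k)$, and reject it if $\|g\|>k$. Otherwise draw a Poisson$(1)$ number of vectors $v$, and accept with probability $\prod_v(\frac12+\langle v,g\rangle)$, truncating each factor to $[0,1]$. Up to an error smaller than every power of $1/n$, the acceptance probability is $\exp(\langle\mu_i,g\rangle-\frac12)$. So, up to the same error, the first accepted proposal has law $N(\mu_i,I)$ given the entire past.

With overwhelming probability this uses $O(\ell^2)$ entries per row. The run with exact oracles maintains (H2). It can therefore be coupled, round by round, with a run that uses only $\textsf{Entry}$.

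**Entry from the reserve.** Let $R\le n^{1/100+o(1)}$ be the number of rounds. Choose $R_0=O(\ell)$ so that, over $R_0-1$ rounds, the bound in Lemma 7 falls below $n^{-3}\sqrt\theta$, where $\theta$ is the starting level. The reserve suffices for $R_0$ consecutive rounds, since these need $O(\ell^3)$ entries per row.

Before each round of the main run, copy its state and run the copy for $R_0$ rounds using the reserve. Use the copy's estimate $\bar M$ in place of $M$ to answer the main run's calls to $\textsf{Entry}$, with fresh positions and fresh noise. Then discard the copy. When only $R_0$ rounds remain, finish them using the reserve.

Compare this with a main run that is given exact answers. That run is independent of the reserve's positions and noises. So each of its copies is distributed as a true continuation, and fails with probability at most $Rn^{-1/25}$. When a copy succeeds, its simulated answers are within total variation distance $1/n$ of exact ones, conditionally on everything so far. The total failure probability is thus $O(R^2n^{-1/25})\le n^{-1/100}$.

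## Appendix B: Useful statements

**(F1) Gaussian matrices.** If $a\ge b$, then all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

**(F2) Matrix Bernstein [Tro12].** Let $X_i$ be independent centered matrices with dimensions at most $n$ and $\|X_i\|\le L$. Let $V$ bound both $\|\sum\mathbb EX_iX_i^T\|$ and $\|\sum\mathbb EX_i^TX_i\|$. Then $\|\sum X_i\|=O(\sqrt{Vt}+Lt)$ with probability at least $1-2ne^{-t}$.

**(F3) Gaussian quadratic forms.** For a standard Gaussian vector $g$ and a fixed matrix $A$, we have $|g^TAg-\operatorname{tr}A|=O(\sqrt t\,\|A\|_F+t\|A\|)$ with probability at least $1-2e^{-t}$.

**(F4) Bounded differences on a set.** Let $f$ be a function of $D$ independent variables that is $L$-Lipschitz on a set $\mathcal A$ in the Hamming distance. Then for some number $c$,
$$\mathbb P(|f-c|>t)\le\mathbb P(\mathcal A^c)+2e^{-2t^2/(DL^2)}.$$
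This is McDiarmid's inequality applied to a Lipschitz extension of $f|_{\mathcal A}$.

**(F5) Subspace iteration [HMT11, Theorems 9.1 and 9.2].** Let $A$ be any $n\times n$ matrix. Starting from $k$ Gaussian vectors, $O(\log n)$ multiplications by $A$ and $A^T$ produce an orthonormal $V\in\mathbb R^{n\times k}$. With probability at least $1-1/n$, the norm $\|A(I-VV^T)\|$ is at most twice the $(k+1)$-st singular value of $A$.
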